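# On Indeterminacy and Wording in Middle Grounds for Additive Hierarchical Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

George and Ozaki (2025) define middle grounds for stakeholders with conflicting preference statements. We ask whether a middle ground has to lie between the stakeholders at all. We study hierarchical models with addition, over $m$ variables with values in $\{0,\dots,q\}$.

Suppose that $q\ge5$, that the statements of two stakeholders determine different top levels, and that every stakeholder allows a top level of at least $s$ variables. If fewer than $\exp(s/32)/(64(m+1)^3)$ statements are made, then "only the total over $Y$ matters" is a middle ground for all but at most three non-empty sets $Y$ of variables. If the sizes of the top levels and their difference are linear in $m$, subexponentially many statements leave $2^{\Theta(m^2)}$ middle grounds.

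For fixed $q\ge5$ and a fixed number of disagreeing stakeholders who each maximise one total, we determine how many statements make the middle ground unique. Up to factors polynomial in $m$ the answer is $(2q+1)^s$, where $s\ge2$ is the least number of variables in a total. With that many statements, a stakeholder whose peers are brief can impose her own view by rewording it. Finally, three strengthenings of the consistency postulate all fail to give uniqueness, and only the strongest protects unanimous opinions.

## 1 Introduction

People who disagree on a moral dilemma usually still agree on a great deal. Two participants of the Moral Machine Experiment (Awad et al., 2018) may weigh children against adults differently while both rank children above dogs. One would expect a position between theirs to preserve this agreement.

George and Ozaki (2025) formalise such positions as *middle grounds*. Each statement of a middle ground must follow from some stakeholder's statements and must not contradict any single statement that was made. They show that a middle ground need not be unique. We ask how far from the stakeholders a middle ground can be, and how much the stakeholders must say to keep it close.

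**Example 1.** Let an alternative list the numbers of adults, children and dogs saved, each between 0 and 5. Two participants state

$$\Phi_1=\{(2,0,0)>(0,1,0),\ \ (0,1,0)>(0,0,5)\},$$
$$\Phi_2=\{(0,1,0)>(2,0,0),\ \ (0,1,0)>(0,0,5)\}.$$

They disagree on two adults versus one child, and both say that one child outweighs five dogs. Yet one of their middle grounds entails $(0,0,1)>(5,5,0)$. It saves one dog rather than ten people.

We show that this behaviour is widespread. All results concern hierarchical models in which values are combined by addition.

**Indeterminacy of Middle Grounds:** Suppose that top levels may be large, that two stakeholders have committed to different ones, and that the number of statements is below an exponential bound. For domains with at least six values, all one-level models with at most three exceptions are then middle grounds (Section 4.1). If the top levels and their difference have linear size, so is every model, of any depth, on a small constant fraction of the variables. This gives $2^{\Theta(m^2)}$ middle grounds, which is the largest possible order (Section 4.2).

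**Dependence on Wording:** For a fixed number of stakeholders with one-level models, on a fixed domain with at least six values, we locate the number of statements needed for uniqueness up to polynomial factors. Logically equivalent inputs can produce indeterminacy, any one stakeholder's view, or the unanimous view (Section 5.1). George and Ozaki ask whether a stronger postulate P3 gives uniqueness. For three natural strengthenings it does not (Section 5.2).

Section 3 develops the tools and Section 6 concludes. Two routine proofs are in the appendix.

## 2 Related Work

Middle grounds were introduced for Horn expressions by Ozaki et al. (2024). Closest to our work is that of George and Ozaki (2025), whose definitions we use. Their proof of non-uniqueness exhibits two middle grounds, for an operator that is constant on all combinations of variables. They do not consider unanimity, wording, or how many middle grounds there can be. Their models extend those of Wilson et al. (2015) by allowing levels to overlap. We use the device of placing one model in front of another, known from Wilson and George (2017).

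Combining knowledge bases through maximal consistent subsets goes back at least to Baral et al. (1991), and Konieczny (2000) discusses its dependence on syntax. Alchourrón and Makinson (1982) show that maxichoice revision of a theory by a conflicting formula yields a complete theory. Their argument uses the pair $\varphi\vee\psi$ and $\varphi\vee\neg\psi$, and Lemma 1(b) is a linear analogue of that idea. The additional difficulty here is that both parts must survive P3 against arbitrarily chosen stakeholder statements.

In social choice, McKelvey's (1979) chaos theorem is the classical indeterminacy result. Nehring et al. (2014, 2016) show that views agreeing with the majority on a maximal set of issues can be highly indeterminate and can overrule unanimity. We borrow both terms from them. Dietrich (2016) studies manipulation through the choice of propositions put to a vote. In contrast, our results involve no voting, hold already for two stakeholders, and keep the language fixed.

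## 3 Middle Grounds for Additive Preferences

### 3.1 Models and Statements

Let $V$ be a set of $m$ variables, each with domain $\{0,\dots,q\}$, where $q\ge1$. An *alternative* assigns a value to every variable. The differences of alternatives form the set $D=\{-q,\dots,q\}^V$. For a vector $d$ and $Z\subseteq V$, write $d(Z)=\sum_{v\in Z}d(v)$. We write $\mathbf 1_Z$ and $\mathbf 1_v$ for indicator vectors.

**Definition 1 (Models and Statements).** A *model* is a non-empty sequence $\pi=(Y_1,\dots,Y_k)$ of non-empty, possibly overlapping, subsets of $V$. These are its *levels*, and $Y_1$ is its *top level*. A *statement* has the form $\alpha\bowtie\beta$ for alternatives $\alpha,\beta$ and ${\bowtie}\in\{\ge,>\}$. With $d=\alpha-\beta$, the model $\pi$ satisfies it if

$$(d(Y_1),\dots,d(Y_k))\bowtie(0,\dots,0)$$

in the lexicographic order.

Only the difference matters, so we write the statement as $[d\bowtie0]$. Consistency, entailment $\models$ and equivalence $\equiv$ have their usual meaning. A set of statements is *non-trivial* if some model satisfies it and some model does not.

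Let $\mathrm{Th}(\pi)$ be the set of statements true in $\pi$, and call models with the same theory *equivalent*. The negation of $[d\ge0]$ is $[-d>0]$, so all models of $\mathrm{Th}(\pi)$ are equivalent to $\pi$.

**Lemma 1.** *Let $e,e',w\in D$.*

*(a) If $e\le e'$ in every coordinate, then $[e\bowtie0]\models[e'\bowtie0]$.*

*(b) If $e+e'=2w$, then $\{[e\bowtie0],[e'\bowtie0]\}\models[w\bowtie0]$.*

*Proof.* The map $d\mapsto(d(Y_1),\dots,d(Y_k))$ is linear and monotone, and the lexicographic order is compatible with addition. ∎

A one-level model $(Y)$ has a short description. Fix $u\in Y$ and put

$$W_Y=\{[\mathbf 1_u-\mathbf 1_v\ge0],\,[\mathbf 1_v-\mathbf 1_u\ge0]\mid v\in Y\setminus\{u\}\}\cup\{[-\mathbf 1_v\ge0]\mid v\notin Y\}.$$

A model satisfies $W_Y$ exactly when each of its levels equals $Y$. Thus $W_Y\equiv\mathrm{Th}((Y))$ and $|W_Y|\le2m$.

### 3.2 Notion of Middle Ground

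A *profile* consists of non-trivial sets of statements $\Phi_1,\dots,\Phi_n$, one for each stakeholder. We write $\Gamma=\bigcup_i\Phi_i$.

**Definition 2 (Middle Ground; George and Ozaki, 2025).** A set $\Phi$ of statements is a *middle ground* for the profile if the following hold.

- (P1) $\Phi$ is non-trivial.
- (P2) If $\Gamma$ is consistent, then $\Phi\equiv\Gamma$.
- (P3) $\{\varphi,\psi\}$ is consistent for all $\varphi\in\Phi$ and $\psi\in\Gamma$.
- (P4) Every $\varphi\in\Phi$ is entailed by some $\Phi_i$.
- (P5) Every set that satisfies P1–P4 and entails $\Phi$ is equivalent to $\Phi$.

Note that P5 asks for maximal logical strength, not maximum cardinality. We count middle grounds up to equivalence.

A statement is *admissible* if it satisfies P3 and P4, and *unanimous* if every $\Phi_i$ entails it. A middle ground *overrules unanimity* if it is inconsistent with a unanimous statement. A model $\pi$ is *realised* if some middle ground is equivalent to $\mathrm{Th}(\pi)$. Such a middle ground decides every comparison exactly as $\pi$ does.

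**Lemma 2.** *(a) Every set satisfying P1–P4 is entailed by a middle ground.*

*(b) Let $\Gamma$ be inconsistent. If the admissible statements true in $\pi$ entail $\mathrm{Th}(\pi)$, then $\pi$ is realised.*

*Proof.* Part (a) is the argument for Proposition 2 of George and Ozaki (2025). Among the finitely many sets that satisfy P1–P4 and entail the given set, take one whose set of models is minimal under inclusion.

For (b), let $\Phi$ be the set of admissible statements true in $\pi$, so that $\Phi\equiv\mathrm{Th}(\pi)$. Since $\Phi_1$ is non-trivial, not all models are equivalent, and so $\Phi$ satisfies P1. Postulates P2–P4 are immediate. A consistent set that entails $\Phi$ has a model equivalent to $\pi$, so it is contained in $\mathrm{Th}(\pi)$. This gives P5. ∎

**Example 2 (cont.).** Consider $\varphi_1=[(3,-2,1)>0]$ and $\varphi_2=[(-3,1,1)>0]$. Models of $\Phi_1$ have top level $\{\mathsf{adult}\}$ or $\{\mathsf{adult},\mathsf{child}\}$, so $\Phi_1\models\varphi_1$. Models of $\Phi_2$ have top level $\{\mathsf{child}\}$, so $\Phi_2\models\varphi_2$.

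Two pairs remain to be checked for P3. The model $(\{\mathsf{dog}\},\{\mathsf{child}\})$ satisfies $\varphi_1$ and $(0,1,0)>(2,0,0)$. The model $(\{\mathsf{dog}\},\{\mathsf{adult}\})$ satisfies $\varphi_2$ and $(2,0,0)>(0,1,0)$.

The models of $\{\varphi_1,\varphi_2\}$ are exactly those with top level $\{\mathsf{dog}\}$. Lemma 2(a) now gives the middle ground announced in Example 1.

### 3.3 How Much a Statement Can Block

Through P3, each stakeholder statement excludes some statements from all middle grounds. We show that it excludes very few when its author allows a large top level.

**Definition 3 (Blocking).** The statement $[f\bowtie0]$ *blocks* $e\in D$ if $f(Z)<0$ for every $Z\subseteq V$ with $e(Z)>0$.

**Lemma 3.** *Let $\psi$ be a statement that has a model with top level $C$.*

*(a) If $\psi$ does not block $e$, then $\{[e>0],\psi\}$ is consistent.*

*(b) If $\psi$ blocks $e$ and $e'$, then no $Z\subseteq C$ has both $e(Z)>0$ and $e'(C\setminus Z)>0$.*

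*Proof.* Let $\psi=[f\bowtie0]$. For (a), take $Z$ with $e(Z)>0$ and $f(Z)\ge0$, and place $Z$ in front of a model of $\psi$. For (b), such a set would give $f(C)=f(Z)+f(C\setminus Z)<0$, whereas $f(C)\ge0$. ∎

The next property says that two vectors of small support can be perturbed so that neither is blocked, while three chosen totals stay unchanged.

**Definition 4 (Porosity).** A set of statements is *$t$-porous* if the following holds for every $S\subseteq V$ with $|S|\le t$, all $x,x'\in D$ vanishing outside $S$, and all $X_1,X_2,X_3\subseteq V$. There is $h\in D$ vanishing on $S$, with $h(X_1)=h(X_2)=h(X_3)=0$, such that no statement of the set blocks $x+h$ or $x'-h$.

We give two sufficient conditions. The first holds for any number of stakeholders.

**Proposition 4.** *Suppose every $\Phi_i$ has a model whose top level has at least $s$ variables. Then $\Gamma$ is $t$-porous for every $t\ge1$ with*

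$$|\Gamma|<\frac{\exp(s/32)}{2^{t+1}(m+1)^3}.$$

*Proof.* Let $h$ vanish on $S$, and put $h(v)=q(\xi(v)-\eta(v))$ for $v\notin S$, where all $\xi(v),\eta(v)$ are independent fair bits. The triples of sums of $\xi$ and of $\eta$ over the sets $X_j\setminus S$ are independent, identically distributed, and take at most $(m+1)^3$ values. By the Cauchy–Schwarz inequality,

$$\Pr[h(X_1)=h(X_2)=h(X_3)=0]\ge(m+1)^{-3}.\tag{1}$$

Fix $\psi\in\Gamma$ and a model of $\psi$ whose top level $C$ has $|C|\ge s$. Let $\rho$ be the probability that $\psi$ blocks $x+h$. Take an independent copy $h'$ of $h$, and put

$$Z=\{v\in C\setminus S\mid h(v)\ge0>h'(v)\}.$$

We have $(x+h)(Z)>0$ as soon as some $v\in C\setminus S$ has $h(v)>0>h'(v)$. This fails with probability at most $(15/16)^{s-t}$.

Next, $(x+h')(C\setminus Z)\ge q(T-t)$, where $T$ is the sum of $h'(v)/q$ over $v\in C\setminus(S\cup Z)$. Each $v\in C\setminus S$ independently contributes $1$, $-1$ or $0$ to $T$, with probabilities $1/4$, $1/16$ and $11/16$. Hence $\mathbb E[2^{-T}]=(15/16)^{|C\setminus S|}$, and Markov's inequality gives $\Pr[T\le t]\le2^t(15/16)^{s-t}$.

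By Lemma 3(b), $\psi$ can block both $x+h$ and $x+h'$ only in one of these two exceptional events. Therefore

$$\rho^2\le(2^t+1)(15/16)^{s-t}\le4^t\exp(-s/16).$$

The same bound holds for $x'-h$, since $-h$ is distributed as $h$. So the probability that some statement blocks $x+h$ or $x'-h$ is at most $2^{t+1}|\Gamma|\exp(-s/32)$. This is smaller than the bound in (1), and a suitable $h$ exists. ∎

For a bounded number of stakeholders we obtain the base $2q+1$, which Section 5.1 shows to be optimal.

**Proposition 5.** *For all $q,n,t$ there is a constant $K=K(q,n,t)$ with the following property. Take at most $n$ sets $\Phi_i$, where $\Phi_i$ has a model with top level $A_i$ and*

$$|\Phi_i|\le\frac{(2q+1)^{|A_i|}}{(|A_i|+1)^K}.$$

*Then their union is $t$-porous.*

*Proof.* Put $c=q(t+1)$, $\ell=c+2$, $\kappa=2^{n+3}$ and $L=t+2\ell\kappa$.

**Distribution:** Membership in the sets $A_i$ and $X_j$ divides $V\setminus S$ into at most $\kappa$ cells. Let $h$ vanish on $S$ and on all cells with fewer than $2\ell$ variables. In each other cell, fix $\ell$ variables with value $q$ and $\ell$ variables with value $-q$, and call them the cell's *ruler*. Give the remaining variables of the cell a uniformly random assignment from $\{-q,\dots,q\}$ with sum zero, independently for different cells. Then $h$ sums to zero on every $A_i$ and every $X_j$.

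Fix $i$ and put $a=|A_i|$. Among the $2qk+1$ possible sums of $k$ values from $\{-q,\dots,q\}$, zero is a most frequent one. This is because the coefficients of $(1+z+\dots+z^{2q})^k$ are symmetric and unimodal. At most $L$ variables were given fixed values. So the restriction of $x+h$ to $A_i$ is uniform on a set of size at least

$$(2q+1)^{a-L}(2qa+1)^{-\kappa}.\tag{2}$$

**Blocked vectors are close:** Suppose $a>L$, so that $A_i$ contains a ruler. Let $e,e'$ be possible values of $x+h$ that are blocked by the same $\psi\in\Phi_i$. We claim that

$$\sum_{v\in A_i}\max\{e(v)-e'(v),0\}\le c.\tag{3}$$

Otherwise there is a set $Z_0\subseteq A_i$ of at most $c+1$ variables, each with $e(v)>e'(v)$, such that $e(Z_0)-e'(Z_0)\ge c+1$. The vectors agree on the ruler, so $Z_0$ avoids it. Since $|e(Z_0)|\le q(c+1)$, adding at most $\ell$ ruler variables of one sign yields $Z\subseteq A_i$ with $0<e(Z)\le q$. Then

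$$e'(Z)\le q-c-1=-qt-1.$$

But $e'(A_i)=x(A_i)\ge-qt$, so $e'(A_i\setminus Z)>0$. This contradicts Lemma 3(b) and proves (3).

**Counting:** By (3) and symmetry, the restrictions of $e$ and $e'$ to $A_i$ have $\ell_1$-distance at most $2c$. The possible values of $x+h$ blocked by $\psi$ therefore have at most $(2a+1)^{2c}$ different restrictions. By (2),

$$\Pr[\psi\text{ blocks }x+h]\le(2a+1)^{2c}(2qa+1)^{\kappa}(2q+1)^{L-a}.$$

This bound is trivially true for $a\le L$, and the same argument applies to $x'-h$. Choose $K$ such that

$$2n(2a+1)^{2c}(2qa+1)^\kappa(2q+1)^L<(a+1)^K\quad\text{for all }a\ge1.$$

The probability that some statement blocks $x+h$ or $x'-h$ is then less than one. ∎

## 4 Indeterminacy of Middle Grounds

**Definition 5 (Priority).** A set of statements *has priority $A$* if all its models have top level $A$. It has priority $A$ *up to $r$* if the top level $Z$ of each of its models satisfies $|Z\triangle A|\le r$.

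To realise a model, we split each of its defining statements into two. One part is entailed by the first stakeholder and the other by the second, and porosity takes both past P3.

### 4.1 Models with One Level

Let $A\ne B$ be non-empty sets of variables. Call $Y$ *exceptional* if $Y\in\{A,B\}$, or if one of $A,B$ contains the other and $Y=A\triangle B$. At most three sets are exceptional. The following lemma is proved in the appendix.

**Lemma 6.** *(a) Some $g\in\{-2,\dots,2\}^V$ with at most two non-zero entries satisfies $g(A)>0>g(B)$.*

*(b) If $Y$ is non-empty and not exceptional, then some $g\in\{-2,\dots,2\}^V$ with at most three non-zero entries satisfies $g(A)>0>g(B)$ and $g(Y)=0$.*

**Theorem 7.** *Let $q\ge5$, let $\Phi_1$ and $\Phi_2$ have priorities $A\ne B$, and let $\Gamma$ be 5-porous. Then $(Y)$ is realised for every non-empty $Y\subseteq V$ that is not exceptional.*

*The porosity condition holds, in particular, if every stakeholder has a model whose top level has at least $s$ variables and $|\Gamma|<\exp(s/32)/(64(m+1)^3)$.*

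*Proof.* Since $A\ne B$, the set $\Gamma$ is inconsistent. By Lemma 2(b), it suffices to derive each $[w\ge0]\in W_Y$ from admissible statements true in $(Y)$. Note that $w(Y)=0$ and $|w(A)|,|w(B)|\le1$.

Take $g$ from Lemma 6(b), and let $S$ be the union of the supports of $w$ and $g$. Then $|S|\le5$, and $w\pm2g\in D$ because $q\ge5$. Porosity gives $h$, vanishing on $S$ and with $h(A)=h(B)=h(Y)=0$, such that no statement of $\Gamma$ blocks either of

$$e=w+2g+h,\qquad e'=w-2g-h.$$

By Lemma 3(a), $[e\ge0]$ and $[e'\ge0]$ satisfy P3. Since $e(A)\ge1$ and $e'(B)\ge1$, they are entailed by $\Phi_1$ and $\Phi_2$, respectively. Since $e(Y)=e'(Y)=0$, both are true in $(Y)$. Together they entail $[w\ge0]$ by Lemma 1(b). The last claim is Proposition 4. ∎

The set $Y$ may consist entirely of variables that every stakeholder disregards. Further stakeholders cannot prevent this, however many there are, as long as $\Gamma$ stays porous.

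The exception $A\triangle B$ cannot be removed. Suppose there are two stakeholders and $A$ is the disjoint union of $B$ and $Y$. An admissible statement $[d\bowtie0]$ true in $(Y)$ has $d(Y)\ge0$, and also $d(A)\ge0$ or $d(B)\ge0$. In both cases $d(A)\ge0$, so the statement is true in $(A,Y)$. Hence $(Y)$ is not realised.

The hypotheses of Theorem 7 arise in surveys with random questions. The proof of the next statement is in the appendix.

**Corollary 8.** *Fix $q\ge5$ and $\varepsilon>0$. Let each stakeholder follow a model whose top level has at least $\varepsilon m$ variables, and suppose the top levels are not all equal. Each stakeholder reports her strict preference or indifference on at least $m^4$ independent, uniformly random pairs of alternatives. At most $\exp(\varepsilon m/40)$ pairs are used in total. Then, with probability tending to one as $m\to\infty$, all but at most three one-level models are realised.*

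### 4.2 Models with Many Levels

We now allow any depth and any domain size, including binary variables. The priorities only need to be determined approximately.

**Theorem 9.** *Let $q\ge1$, and let $\Phi_1$ and $\Phi_2$ have priorities $A$ and $B$ up to an integer $r\ge0$. Let $U\subseteq V$ be non-empty and put $b=|U|+r+1$. Suppose that $|A\setminus B|\ge3b$, that $|B|\ge2b$, and that $\Gamma$ is $4b$-porous. Then every model whose levels are subsets of $U$ is realised.*

*Proof.* Since $|A\triangle B|>2r$, the set $\Gamma$ is inconsistent. Let $\pi$ have its levels in $U$. Let $W$ consist of

- the statements $[w\bowtie0]$ true in $\pi$ in which $w$ vanishes outside $U$, and
- the statements $[-\mathbf 1_v\ge0]$ for $v\notin U$.

A model of $W$ uses only variables in $U$ and agrees with $\pi$ on all differences supported in $U$. Thus $W\equiv\mathrm{Th}(\pi)$.

Fix $[w\bowtie0]\in W$. Then $|w(Z)|\le q|U|$ for every $Z$. The union $U'$ of $U$ and the support of $w$ has at most $b$ elements. Outside $U'$, choose $2b$ variables of $A\setminus B$ and $b$ variables of $B$. Let $g$ be $q$ on the former, $-q$ on the latter, and zero elsewhere. Then $g(A)\ge qb$ and $g(B)=-qb$.

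Let $S$ be the union of $U'$ and the support of $g$. Then $|S|\le4b$, and $w\pm g\in D$ because the supports are disjoint. Porosity gives $h$, vanishing on $S$ and with $h(A)=h(B)=0$, such that neither $e=w+g+h$ nor $e'=w-g-h$ is blocked. So $[e\bowtie0]$ and $[e'\bowtie0]$ satisfy P3.

If $Z$ is the top level of a model of $\Phi_1$, then

$$e(Z)\ge e(A)-qr\ge qb-q|U|-qr>0.$$

Hence $\Phi_1\models[e\bowtie0]$, and in the same way $\Phi_2\models[e'\bowtie0]$. Both statements are true in $\pi$, because $e$ and $e'$ agree with $w$ on $U$. They entail $[w\bowtie0]$ by Lemma 1(b), and Lemma 2(b) completes the proof. ∎

**Corollary 10.** *Every profile has at most $2^{m^2}$ middle grounds.*

*Conversely, let $0<\varepsilon\le1$ and $\delta=\varepsilon/250$, and let $m$ be large enough in terms of $\varepsilon$. Suppose that*

- *every stakeholder has a model whose top level has at least $\varepsilon m$ variables;*
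- *two stakeholders have priorities $A$ and $B$ up to $\lfloor\delta m\rfloor$, with $|A\triangle B|\ge\varepsilon m$; and*
- *$|\Gamma|\le\exp(\delta m)$.*

*Then every model using at most $\delta m$ variables is realised, and there are at least $2^{\lfloor\delta m/2\rfloor^2}$ middle grounds.*

*Proof.* A level can be deleted if its indicator vector is a linear combination of those of earlier levels. Repeating the last level also has no effect. So every model is equivalent to one with exactly $m$ levels, and there are at most $2^{m^2}$ of these. Non-equivalent middle grounds have no common model (George and Ozaki, 2025, Proposition 4). This gives the upper bound.

For the converse, assume by symmetry that $|A\setminus B|\ge\varepsilon m/2$. We also have $|B|\ge(\varepsilon-\delta)m$. If $|U|\le\delta m$, then $b\le2\delta m+1$, so the size conditions of Theorem 9 hold. Proposition 4 gives $4b$-porosity for large $m$, because $(1+8\ln2)\delta<\varepsilon/32$.

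To count, put $k=\lfloor\delta m/2\rfloor$ and take distinct variables $u_1,\dots,u_k,v_1,\dots,v_k$. Consider the $2^{k^2}$ models

$$(\{v_1\}\cup R_1,\dots,\{v_k\}\cup R_k),\qquad R_j\subseteq\{u_1,\dots,u_k\}.$$

Such a model is indifferent on $\mathbf 1_{u_i}-\sum_{j\in J}\mathbf 1_{v_j}$ exactly when $J=\{j\mid u_i\in R_j\}$. These models are therefore pairwise non-equivalent, and all are realised. ∎

## 5 Wording and Uniqueness

We examine two possible remedies for indeterminacy: the stakeholders may say more, or P3 may be strengthened.

### 5.1 A Threshold for the Number of Statements

Fix $q\ge5$ and $n\ge2$, and let $K=K(q,n,5)$ be the constant of Proposition 5. Let $A_1,\dots,A_n\subseteq V$ be sets of at least two variables each, not all equal. Stakeholder $i$ maximises the total over $A_i$.

A *wording* for stakeholder $i$ is any set $\Phi_i\equiv\mathrm{Th}((A_i))$. All her wordings express the same complete preference order, and $W_{A_i}$ does so in at most $2m$ statements.

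**Definition 6 (Terse and Exhaustive Wordings).** A wording $\Phi_i$ is *terse* if

$$|\Phi_i|\le(2q+1)^{|A_i|}/(|A_i|+1)^K.$$

The *exhaustive* wording $E_i$ has one statement for each $f\in D$ that equals $-q$ outside $A_i$ and has $f(A_i)\ge0$. This statement is $[f>0]$ if $f(A_i)>0$, and $[f\ge0]$ otherwise.

We have $|E_i|\le(2q+1)^{|A_i|}$ and $(A_i)\models E_i$. By Lemma 1(a), every statement $[d\bowtie0]$ true in $(A_i)$ follows from a *single* member of $E_i$, namely the one whose vector agrees with $d$ on $A_i$. In particular, $E_i$ is a wording. Its length exceeds the limit for terse wordings by at most a polynomial factor.

**Theorem 11.** *In this setting, let $\Phi_1,\dots,\Phi_n$ be wordings.*

1. *If all are terse, there are at least $2^m-4$ middle grounds, and one of them overrules unanimity.*
2. *If some $\Phi_j$ is exhaustive, there is exactly one middle ground, and it entails every unanimous statement.*
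3. *If $\Phi_j$ is exhaustive and all others are terse, this middle ground is equivalent to $\Phi_j$.*
4. *If all are exhaustive, this middle ground is equivalent to the set of unanimous statements.*

*Proof.* The set $\Gamma$ is inconsistent. For $v\in V$, let $\theta_v=[\mathbf 1_V-2\cdot\mathbf 1_v\ge0]$. This statement is unanimous because every $|A_i|\ge2$, and it is false in $(\{v\})$.

(1) By Proposition 5, $\Gamma$ is 5-porous. Theorem 7, applied to two stakeholders with different sets, realises at least $2^m-4$ one-level models. At most one singleton is exceptional, so some $(\{v\})$ is realised. Its middle ground is inconsistent with $\theta_v$.

(2) Let $\Psi$ be the set of all admissible statements. If $\varphi$ is false in $(A_j)$, then a single member of $E_j$ entails its negation, so $\varphi$ violates P3. Hence $(A_j)\models\Psi$. Every unanimous statement is admissible, so $\Psi$ contains $\theta_v$ and is non-trivial. Thus $\Psi$ satisfies P1–P4. Every other set that does so is contained in $\Psi$, so $\Psi$ is the only middle ground up to equivalence.

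(3) By (2), it remains to show that $\Psi$ entails each $[w\ge0]\in W_{A_j}$. By Proposition 5, $\bigcup_{i\ne j}\Phi_i$ is 5-porous. So there is $h$, vanishing on the support of $w$ and with $h(A_j)=0$, such that no statement of another stakeholder blocks $w+h$ or $w-h$.

The statements $[w+h\ge0]$ and $[w-h\ge0]$ are true in $(A_j)$. They are therefore entailed by $\Phi_j$ and consistent with each of its members. Hence both lie in $\Psi$, and together they entail $[w\ge0]$.

(4) By the proof of (2), $\Psi$ contains all unanimous statements and is true in every $(A_i)$. ∎

In case (3), stakeholder $j$ imposes her entire preference order without misreporting anything. The other stakeholders have also described their orders completely, and they differ from her only in how they word them.

**Corollary 12.** *In the same setting, let $s=\min_i|A_i|\ge K$. Let $N$ be the least value of $\sum_i|\Phi_i|$ over wordings that have a unique middle ground. Then*

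$$\frac{(2q+1)^s}{(s+1)^K}<N\le(2q+1)^s+2mn.$$

*The same bounds hold if we ask instead that no middle ground overrule unanimity.*

*Proof.* By Theorem 11(1), some wording is not terse. The function $a\mapsto(2q+1)^a/(a+1)^K$ is increasing for $a\ge K$, which gives the lower bound. For the upper bound, let a stakeholder with $|A_j|=s$ use $E_j$, let each other stakeholder use $W_{A_i}$, and apply Theorem 11(2). ∎

The upper bound does not use $s\ge K$, and for $s<K$ the quantity $(2q+1)^s$ is bounded. So $N$ equals $(2q+1)^s$ up to factors polynomial in $m$ for all $s\ge2$.

### 5.2 Stronger Postulates

Postulate P3 compares one statement of the middle ground with one stakeholder statement. Either side, or both, can be replaced by the whole set:

- (P3a) $\Phi\cup\{\psi\}$ is consistent for every $\psi\in\Gamma$.
- (P3b) $\{\varphi\}\cup\Phi_i$ is consistent for every $\varphi\in\Phi$ and every $i$.
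- (P3c) $\Phi\cup\Phi_i$ is consistent for every $i$.

A variant replaces P3 throughout Definition 2, including in P5. Lemma 2(a) still holds, with the same proof. The conclusion of George and Ozaki (2025) points towards P3a. For two stakeholders, the hypotheses of Theorem 7 already defeat it.

**Theorem 13.** *Let $q\ge5$. Consider two stakeholders with priorities $A\ne B$ such that $\Gamma$ is 5-porous. Under P3a there are at least two middle grounds, and one of them overrules unanimity.*

*Proof.* If $A\cap B$ contains a variable $v$, put $w=-\mathbf 1_v$. Otherwise put $w=-\mathbf 1_u-\mathbf 1_v$ with $u\in A$ and $v\in B$. In both cases $w(A)=w(B)=-1$.

Take $g$ from Lemma 6(a), and let $x=w-2|g|\in D$, with absolute values taken in each coordinate. Porosity gives $h$, vanishing on the supports of $w$ and $g$ and with $h(A)=h(B)=0$, such that $x+h$ is not blocked. Consider

$$\Phi=\{[w+2g+h>0],\ [w-2g+h>0]\}.$$

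Its first member is entailed by $\Phi_1$ and its second by $\Phi_2$. By Lemma 1(a), $[x+h>0]$ entails $\Phi$. By Lemma 3(a), $\Phi$ is therefore consistent and satisfies P3a.

By Lemma 1(b), $\Phi$ entails $[w+h>0]$. It is thus inconsistent with $\theta=[-w-h>0]$, which is unanimous. Both $\Phi$ and $\{\theta\}$ satisfy P1, P2, P3a and P4. By Lemma 2(a) each is entailed by a middle ground, and these two are not equivalent. ∎

**Theorem 14.** *None of P3a, P3b and P3c guarantees a unique middle ground, even for two stakeholders with one statement each. Of the three, only P3c guarantees that no middle ground overrules unanimity.*

*Proof.* Under P3c a middle ground is consistent with $\Phi_1$, and hence with every unanimous statement.

For the negative claims, let $q=5$ and $V=\{v_1,\dots,v_5\}$, and take

$$\Phi_1=\{[(1,1,-3,-3,-3)>0]\},\qquad\Phi_2=\{[(-3,-3,1,1,-3)>0]\}.$$

These say that the top level is contained in $\{v_1,v_2\}$ and in $\{v_3,v_4\}$, respectively. The statement $\chi_j=[\mathbf 1_V-6\cdot\mathbf 1_{v_j}>0]$ says that $v_j$ is not in the top level. Each $\chi_j$ is non-trivial, entailed by a stakeholder, and consistent with each $\Phi_i$.

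Under P3b, the sets $\{\chi_1,\chi_2,\chi_3,\chi_4\}$ and $\{\chi_5\}$ are each entailed by a middle ground. The first forces the top level $\{v_5\}$. So these middle grounds differ, and the first overrules the unanimous statement $\chi_5$.

Postulates P3a and P3c coincide for this profile. Under them, $\{\chi_1\}$ and $\{\chi_2\}$ are each entailed by a middle ground. No middle ground entails both, since together they contradict $\Phi_1$.

Finally, P3a can overrule unanimity by Theorem 13. Its hypotheses hold for $\Phi_1=W_A$ and $\Phi_2=W_B$ when $A\ne B$, $|A|,|B|\ge m/2$ and $m$ is large, by Proposition 4. ∎

## 6 Conclusion

For additive hierarchical preferences, a middle ground need not lie between the stakeholders. Postulate P4 admits every consequence of what a stakeholder says, while P3 defends only the statements actually made. When top levels are large, each such statement blocks very little. For stakeholders who each maximise one total, we determined up to polynomial factors how many statements close this gap, and showed that a stakeholder who closes it alone obtains her own view.

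Our proofs use addition and overlapping levels, and the porosity bounds are informative only for large top levels. They do not cover lexicographic models or other operators. It also remains open which base replaces $2q+1$ when the number of stakeholders is unbounded, and how many middle grounds can survive P3c.

## A Proofs in Section 4

*Proof of Lemma 6.* (a) If neither set contains the other, take $g=\mathbf 1_u-\mathbf 1_v$ with $u\in A\setminus B$ and $v\in B\setminus A$. If $B\subset A$, take $g=2\cdot\mathbf 1_u-\mathbf 1_v$ with $u\in A\setminus B$ and $v\in B$. If $A\subset B$, exchange the two sets and negate the vector.

(b) Suppose first that $\mathbf 1_Y,\mathbf 1_A,\mathbf 1_B$ are linearly independent. The matrix with these rows has an invertible $3\times3$ submatrix $M$. On the three corresponding variables put

$$g=\operatorname{sgn}(\det M)\operatorname{adj}(M)\,(0,1,-1)^{\top},$$

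and put $g=0$ elsewhere. Every $2\times2$ minor of a 0/1 matrix lies in $\{-1,0,1\}$, so the entries of $g$ lie in $\{-2,\dots,2\}$. Moreover, $(g(Y),g(A),g(B))=|\det M|\,(0,1,-1)$.

Now suppose the vectors are dependent. They are distinct non-zero 0/1 vectors, so any two are independent. As they are non-negative, the sets can be named $X,X',X''$ so that $\mathbf 1_X=\lambda\mathbf 1_{X'}+\mu\mathbf 1_{X''}$ with $\lambda,\mu>0$. Then $X=X'\cup X''$. Since $X$ differs from both $X'$ and $X''$, each of these has an element outside the other. This forces $\lambda=\mu=1$, so the union is disjoint.

As $Y$ is not exceptional, we must have $X=Y$. Then $g=\mathbf 1_u-\mathbf 1_v$ with $u\in A$ and $v\in B$ works. ∎

*Proof of Corollary 8.* Consider a stakeholder with top level $A$, and a non-empty set $Z\ne A$. By Lemma 6(a), some $g\in D$ with at most two non-zero entries has $g(A)>0>g(Z)$.

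Let $d$ be the difference of a random pair of alternatives. It agrees with $g$ on the support of $g$ with probability at least $(q+1)^{-4}$. Independently, its other coordinates sum to zero over both $A$ and $Z$ with probability at least $(qm+1)^{-2}$, by the argument for (1). When both events occur, the stakeholder reports $[d>0]$, which excludes the top level $Z$.

So the probability that some stakeholder's reports fail to determine her top level is at most

$$n\,2^m\exp\!\big(-m^4(q+1)^{-4}(qm+1)^{-2}\big).$$

This tends to zero, because $n\le\exp(\varepsilon m/40)$. Outside this event every $\Phi_i$ is non-trivial and has a priority.

Each pair yields at most two statements, so for large $m$

$$|\Gamma|\le2\exp(\varepsilon m/40)<\frac{\exp(\varepsilon m/32)}{64(m+1)^3}.$$

Theorem 7 now applies. ∎
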